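# Gradient Variation beyond Smoothness: Lower Bounds, Query Budgets, and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Online Convex Optimization (OCO), smooth losses admit regret bounds governed by the gradient variation $A$ instead of the horizon $T$. For $\nu$-Hölder smooth losses, the known bounds contain an extra power of $T$: it is $T^{(1-\nu)/(2-\nu)}$ in Liu's analysis under heavy-tailed noise and $T^{(1-\nu)/2}$ in later noiseless work. We determine how far these bounds can be improved. For every modulus of continuity of the gradients, every total budget of gradient queries, and noise with a finite $\mathsf p$-th moment, we find the dimension-free minimax regret up to absolute constants. With one exact gradient per round and $A\ge1$, it is
$$\sqrt A+A^{\frac{\nu}{3+2\nu}}T^{\frac{3(1-\nu)}{6+4\nu}}.$$
Hence a power of $T$ is unavoidable for every $\nu<1$, although both known exponents are too large. Removing it takes $\Theta(T^{2(1+\nu)/(1+3\nu)})$ queries. The matching upper bound comes from a momentum method without gradient clipping.

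## 1 Introduction

In OCO, a learner picks $x_t$ from a convex set $\mathcal X$ of diameter at most $D$ and then suffers a convex loss $\ell_t(x_t)$. Its regret against $u\in\mathcal X$ is
$$\mathsf R_T(u)\triangleq\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big).$$
The worst-case rate $\sqrt T$ is pessimistic when the losses change slowly. If they are $H$-smooth and their gradient variation is at most $A$, optimistic methods have regret $O(D\sqrt A+HD^2)$ [3].

Liu [1, Theorem 14] extended this bound in two directions. The gradients need only satisfy $\|\nabla\ell_t(x)-\nabla\ell_t(y)\|\le2G+H\|x-y\|^\nu$, and they are observed with noise whose $\mathsf p$-th moment is at most $\sigma^{\mathsf p}$, where $\mathsf p\in(1,2]$. Optimistic AdaGrad then satisfies
$$\mathbb E[\mathsf R_T(u)]\lesssim D\sqrt A+HD^{1+\nu}T^{\frac{1-\nu}{2-\nu}}+GD\sqrt T+\sigma DT^{1/\mathsf p}.\tag{1}$$
For $G=\sigma=0$, Zhao, Yan, Levy and Zhao [2, Theorem 1] later obtained the best bound we know of:
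$$\mathsf R_T(u)\lesssim D\sqrt A+HD^{1+\nu}T^{\frac{1-\nu}{2}}.\tag{2}$$

The existing argument that some smoothness is needed repeats one hard loss in every round [4, 5]. For Hölder smooth losses, this argument and the offline lower bound [8] give $T^{(1-3\nu)/2}$. So it does not even exclude bounded regret when $\nu\ge1/3$. This paper addresses the following question:

> *When the losses are not smooth, how much does a small gradient variation help, and how many gradients are needed to exploit it?*

### 1.1 Contributions

We allow the learner $N$ gradient queries in total, distributed over the rounds as it likes. For Liu's class of losses, the answer is:

> *Up to absolute constants, the dimension-free minimax regret is the smaller of the trivial bound $D\sqrt A\,T^{3/2}$ and*
> $$D\sqrt A\Big(1\vee\frac TN\Big)^{\frac32}+DA^{\frac{\nu}{3+2\nu}}\Big(\frac{HD^\nu T^{1+\nu}}{N^{(1+3\nu)/2}}\Big)^{\frac{3}{3+2\nu}}+\frac{GDT}{\sqrt N}+\frac{\sigma DT}{N^{1-1/\mathsf p}}.\tag{3}$$

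Our results are as follows.

- We prove the lower bound for all randomized learners and for an arbitrary modulus of continuity (Theorem 1). The main hard instance is noiseless, and all its losses have a common minimizer.
- We match it on every bounded convex domain (Theorem 2). When $N=T$, the method queries once per round at the point it plays, as in [1, 2]. Its momentum does not amplify heavy-tailed noise.
- With one query per round, bounded variation implies bounded regret if and only if the modulus is Lipschitz (Corollary 1). For Hölder moduli, we find the budget that restores bounded regret (Corollary 2) and all achievable additive bounds (Corollary 3).
- For Lipschitz losses, the improved exponent is attainable without knowing $A,G,H,\nu,\sigma$ or $\mathsf p$, at the cost of one logarithmic factor (Theorem 3).

### 1.2 Discussion on [1] and [2]

For $N=T$, the second term of (3) is a weighted geometric mean of the two terms of (2). The table gives the exponent of $T$ when $A=D=H=1$ and $G=\sigma=0$.

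| Result | Exponent | At $\nu=1/2$ |
|---|---|---|
| Upper bound of [1] | $(1-\nu)/(2-\nu)$ | $1/3$ |
| Upper bound of [2] | $(1-\nu)/2$ | $1/4$ |
| Lower bound from a fixed loss | $0\vee(1-3\nu)/2$ | $0$ |
| **Upper and lower bound here** | $3(1-\nu)/(6+4\nu)$ | $3/16$ |

Below the trivial bound, the other three terms of (1) cannot be improved. The gain over (1) is therefore visible when $G$ and $\sigma$ are small.

### 1.3 Discussion on Techniques

Our lower bound uses Nemirovski's maximum of shifted linear functions [6, 7], its local smoothing [8], and the usual randomization argument [7, 9]. The new step places many such functions inside one fixed loss, so that a very small perturbation activates each of them. The lower bound for the noise term adapts the classical one in [6].

The algorithm combines a standard form of acceleration [10] with the coupling used in elastic averaging [12]. We treat weak smoothness as inexact smoothness, following [11], and handle heavy tails by Liu's bounded-domain argument [1]. Random queries for $N<T$ come from label-efficient prediction [17].

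Our analysis compares each iterate with an average of *future* iterates, an idea suggested by the noncausal multipliers of Zames and Falb [13]. Related tools give dynamic regret bounds in [14], and accelerated tracking of slowly changing objectives is studied in [15]. For smooth losses and finite variance, bounds combining variation and noise appear in [16].

## 2 Preliminary

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(r)/r$ is nonincreasing on $(0,\infty)$. It satisfies
$$\omega(r')\,(1\wedge r/r')\le\omega(r)\le\omega(r')\,(1\vee r/r')\qquad(r\ge0,\ r'>0).\tag{4}$$

**Assumption 1.** Fix $D,A>0$, $\sigma\ge0$, $\mathsf p\in(1,2]$, positive integers $T,N$, and a modulus $\omega$.

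- The set $\mathcal X\subset\mathbb R^d$ is closed and convex, has diameter at most $D$, and contains a given point $x_0$.
- The convex losses $\ell_t:\mathcal X\to\mathbb R$ are fixed in advance. Each has a subgradient selection satisfying $\|\nabla\ell_t(x)-\nabla\ell_t(y)\|\le\omega(\|x-y\|)$ on $\mathcal X$.
- We have $\sum_{t=1}^Tv_t^2\le A$, where $v_1\triangleq\|\nabla\ell_1(x_0)\|$ and $v_t\triangleq\sup_{x\in\mathcal X}\|\nabla\ell_t(x)-\nabla\ell_{t-1}(x)\|$ for $t\ge2$.
- After choosing $x_t$, the learner may adaptively make queries $(t',q)$ with $t'\le t$ and $q\in\mathcal X$, at most $N$ over the whole game. The $n$-th answer is $g_n=\nabla\ell_{t'}(q)+\epsilon_n$. The noise has mean zero given the query and the past, and $\mathbb E\|\epsilon_n\|^{\mathsf p}\le\sigma^{\mathsf p}$.

**Remark 1.** Taking $\omega(r)=2G+Hr^\nu$ with $\nu\in(0,1]$ gives the losses of [1, Assumption 3] with time-independent parameters. Both [1] and [2] also charge for the initial gradient. It enters our $A$ squared, as it does in the proof in [1].

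Integration along segments shows that $\ell_t-\ell_{t-1}$ is $v_t$-Lipschitz on $\mathcal X$ for $t\ge2$.

Let $\mathsf R^\star$ be the infimum, over randomized learners, of the supremum of $\mathbb E[\mathsf R_T(u)]$ over all admissible losses, oracles and $u\in\mathcal X$. Define
$$B_0\triangleq1\vee\frac TN,\qquad F(B)\triangleq D\sqrt A\,B^{3/2},\qquad\Gamma(B)\triangleq\frac{DT}{\sqrt N}\,\omega\Big(\frac{DT}{BN^{3/2}}\Big),$$
$$\Psi\triangleq\inf_{B\ge B_0}\{F(B)+\Gamma(B)\}+\frac{\sigma DT}{N^{1-1/\mathsf p}}.$$

For $\omega(r)=2G+Hr^\nu$, the quantity $\Psi$ has the order (3). Indeed, $\Gamma(B)=2GDT/\sqrt N+DJB^{-\nu}$ with $J=HD^\nu T^{1+\nu}N^{-(1+3\nu)/2}$. The infimum is attained within a factor of two at $B=B_0\vee(J/\sqrt A)^{2/(3+2\nu)}$.

## 3 The Minimax Regret

This section states the two main theorems and explains their ideas. Full proofs are in Appendices A and B.

### 3.1 Lower Bound

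For the explanation, take $N=T$ and $D\asymp1$.

**Replacing the loss is too expensive.** Split time into epochs of length $B$. A smoothed maximum of about $B$ linear functions with slopes of size $\Lambda$ resists $B$ queries. Using a fresh such function in each epoch forces regret of order $\Lambda\sqrt T$. However, fading it in and out costs variation $T\Lambda^2/B^2$, so the regret is only $B\sqrt A$.

**Activating a hidden function is cheaper.** Take orthonormal vectors $e_{k,i}$ and $m\asymp B$, and keep the following function in *every* loss:
$$h(x)\triangleq0\vee\max_{1\le k\le K,\ 1\le i\le m}\Big\{\Big\langle e_{k,i}+\frac{e_{k,0}}{\sqrt m},x\Big\rangle-i\tau\Big\}.\tag{5}$$
Because $h$ never changes, it costs no variation. In epoch $k$, fade in the hinge $0\vee(\rho-\langle e_{k,0},x\rangle/\sqrt m)$. To reduce the hinge, the learner must move along $e_{k,0}$. This raises all $m$ pieces of group $k$, and compensating for that requires finding every $e_{k,i}$.

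The hinge has slope only $1/\sqrt m$. The variation therefore drops by a factor of $m$, and the regret becomes $B^{3/2}\sqrt A$. The modulus $\omega$ limits the size of $\Lambda$, which produces $\Gamma(B)$.

**Theorem 1.** *Let $\mathcal X$ be the ball of diameter $D$ centered at $x_0=0$. Suppose $d\ge C_0N^4\log(N+T)$ for a sufficiently large absolute constant $C_0$. Under Assumption 1,*
$$\mathsf R^\star\gtrsim\Psi\wedge D\sqrt A\,T^{3/2}.$$

### 3.2 A Matching Upper Bound

---

**Algorithm 1** Anchored Momentum

**Input:** $x_0\in\mathcal X$, stepsize $\eta>0$, weights $0<\gamma<\beta<1$

Set $w_0=y_0=z_0=x_0$. For $n=1,2,\dots$:

1. Set $q_n=(1-\beta)w_{n-1}+\beta z_{n-1}$ and query $g_n$ at $q_n$.
2. Set $z_n=\Pi_{\mathcal X}\big((1-\gamma)z_{n-1}+\gamma y_{n-1}-\eta g_n\big)$.
3. Set $y_n=(1-\gamma)y_{n-1}+\gamma z_{n-1}$.
4. Set $w_n=(1-\beta)w_{n-1}+\beta z_n$.

---

When $N=T$, the learner plays $x_t=q_t$. When $N<T$, it takes one step per block of rounds. When $N>T$, it takes several steps after each round and plays the average of the resulting $w_n$ in the next round.

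**Momentum introduces a lag.** The identity $w_n-q_n=\beta(z_n-z_{n-1})$ lets us use $\omega$ at a scale $\beta$ times smaller than for gradient descent. In exchange, $w_n$ trails $z_n$, and we must bound $\beta^{-1}\sum_n(\ell_n(w_{n-1})-\ell_n(w_n))$. This sum telescopes for a fixed loss. For changing losses, the direct estimate has an error of $\beta^{-1}D\sqrt{AT}$, which is too large.

**The anchor pays for the lag.** Coupling $z_n$ to $y_n$ contributes the negative term $-\frac{\gamma}{2\eta}\sum_n\|z_n-y_n\|^2$ to the regret. To use it, we compare $w_n$ with an exponential average $c_n$ of future iterates. The drift of the losses then costs only $v_n\|w_{n-1}-c_{n-1}\|$ per step. These distances, and the regret against $c_n$, are absorbed by the negative term when $\gamma/\beta$ is a small constant.

**Theorem 2.** *Under Assumption 1, for every $\mathcal X$ and in every dimension,*
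$$\mathsf R^\star\lesssim\Psi\wedge D\sqrt A\,T^{3/2}.$$
*If $N\le T$, the learner queries at most once per round, and only the current loss at its current decision.*

## 4 Applications

In this section, $\mathsf R^\star$ refers to the ball in Theorem 1, so $\mathsf R^\star\asymp\Psi\wedge D\sqrt A\,T^{3/2}$. We first make precise the observation of [4] that gradient-variation bounds need smoothness.

**Corollary 1.** *Fix $A,D,\omega$, and let $N=T$ and $\sigma=0$. Then $\sup_T\mathsf R^\star<\infty$ if and only if $\sup_{r>0}\omega(r)/r<\infty$.*

*Proof.* If $\omega(r)\le Hr$, take $B=1$ in $\Psi$. Conversely, if $\mathsf R^\star$ is bounded, so is $\Psi$, and its near-minimizers $B_T$ are bounded. With $r_T=D/(B_T\sqrt T)\to0$, we have $\Gamma(B_T)=(D^2/B_T)\,\omega(r_T)/r_T$. Thus the nonincreasing function $\omega(r)/r$ is bounded. ∎

For example, $\omega(r)=r\log(e+1/r)$ gives minimax regret $\Theta((\log T)^{3/5})$. Extra queries can compensate for weaker smoothness.

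**Corollary 2.** *Fix $A,D,H>0$, and let $\omega(r)=Hr^\nu$ and $T\to\infty$. If $\sigma=0$, then $\mathsf R^\star=O(1)$ if and only if $N=\Omega(T^{2(1+\nu)/(1+3\nu)})$. For fixed $\sigma>0$, the condition becomes $N=\Omega(T^{\mathsf p/(\mathsf p-1)})$.*

*Proof.* Every term of (3) must be bounded, and $1\le\frac{2(1+\nu)}{1+3\nu}\le2\le\frac{\mathsf p}{\mathsf p-1}$. ∎

Finally, we describe all bounds having the additive form of (2).

**Corollary 3.** *Let $N=T$, $D=1$, $\sigma=0$, $\omega(r)=r^\nu$, and $0\le a<3/2$. The bound $\mathsf R^\star=O(T^a\sqrt A+T^b)$ holds uniformly in $A$ and $T$ if and only if $2\nu a+3b\ge3(1-\nu)/2$.*

*Proof.* For sufficiency, take $B=T^{2a/3}$. For necessity, take $\sqrt A=T^{b-a}$. The trivial bound then grows faster than $T^b$, so the second term of (3) must be $O(T^b)$. This is the stated inequality. ∎

Setting $a=0$ shows that the exponent in (2) is the best possible among bounds of that form, even though (2) is not minimax optimal.

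## 5 Further Extension: Unknown Parameters

Theorem 2 tunes the algorithm with the problem parameters, whereas (2) requires no such tuning. Restarts remove this requirement for Lipschitz losses.

**Theorem 3.** *There is a learner that knows only $\mathcal X,x_0,D,T$, queries once per round at its decision, and has the following guarantee. If Assumption 1 holds with $N=T$ and $\|\nabla\ell_t\|\le G_0$ on $\mathcal X$ for all $t$, then for every $u\in\mathcal X$,*
$$\mathbb E[\mathsf R_T(u)]\lesssim\log(2T)\Big[\inf_{B\ge1}\Big\{D\sqrt{A+G_0^2}\,B^{3/2}+D\sqrt T\,\omega\Big(\frac{D}{B\sqrt T}\Big)\Big\}+\sigma DT^{1/\mathsf p}\Big].$$

In particular, when $G_0$ is bounded, the last exponent in the table of Section 1.2 is attained without tuning. The proof is in Appendix C.

## 6 Conclusion and Future Work

We determined the dimension-free minimax gradient-variation regret for every modulus, query budget and tail index. Three limitations remain. The lower bound needs a dimension polynomial in $N$, so it does not settle the rate in fixed dimension. We use one modulus and one noise level for all rounds, while [1] lets them vary. Finally, Theorem 3 loses a logarithm and replaces $A$ by $A+G_0^2$, and we do not know whether either loss is necessary.

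## Appendix A. Missing Proofs for the Lower Bound

Each construction below is a distribution over admissible instances. A lower bound on the average regret therefore holds for some fixed instance.

In an epoch of $B$ rounds, we give the $j$-th round the weight $(j\wedge(B+1-j))/B$. Write $\theta_t$ for the weight of round $t$, and set $\theta_t=0$ outside the epochs. The weights lie in $[0,1]$ and change by at most $1/B$ per round. In each epoch they equal $1/B$ at both ends and sum to at least $B/4$.

### A.1 The Main Construction

**Lemma 1.** *In the setting of Theorem 1, $\mathsf R^\star\gtrsim F(B)\wedge\Gamma(B)$ for every integer $B\in[B_0,T]$, even with exact gradients.*

*Proof.* **The instance.** Use $K=\lfloor T/B\rfloor\le N$ epochs of length $B$, and put
$$m=\lceil2N/K\rceil,\qquad\rho=(2Km)^{-1/2},\qquad\tau=\frac{\rho}{4m},\qquad s=\frac{\tau}{16}.$$
Then $KB\asymp T$, $Km\asymp N$ and $m\asymp NB/T$.

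For $1\le k\le K$ and $0\le i\le m$, give $e_{k,i}$ its own block of
$$b=\big\lceil128\tau^{-2}\log\big(4(N+T)K(m+1)\big)\big\rceil$$
coordinates. On that block its entries are independent and uniform on $\{\pm b^{-1/2}\}$, and elsewhere they vanish. These vectors are independent and orthonormal. They use $K(m+1)b\lesssim N^4\log(N+T)$ coordinates.

For a convex $L$-Lipschitz function $g$, let $g_s(x)=\min_y\{g(y)+\|y-x\|^2/(2s)\}$ be its Moreau envelope. We use these standard facts:

- $g_s$ is convex, $g_s\ge\inf g$, and $g-sL^2/2\le g_s\le g$.
- $\nabla g_s(x)=(x-y^\star)/s$, where $y^\star$ is the minimizer.
- $\nabla g_s$ has norm at most $L$ and is $1/s$-Lipschitz.

In particular, $\|y^\star-x\|\le sL$. So two convex $\sqrt2$-Lipschitz functions that agree within distance $2s$ of $x$ have the same envelope gradient at $x$.

The function $h$ in (5) is convex and $\sqrt2$-Lipschitz. Let $\varphi$ be the envelope of $r\mapsto r\vee0$ with parameter $s$. For a round $t$ in epoch $k$, define
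$$\hat\ell_t(x)=h_s(x)+\theta_t\,\varphi\Big(\rho-\frac{\langle e_{k,0},x\rangle}{\sqrt m}\Big),$$
and set $\hat\ell_t=h_s$ after the last epoch. The losses are
$$\ell_t(x)=\frac{\Lambda D}{2}\,\hat\ell_t\Big(\frac{2x}{D}\Big),\qquad\Lambda=\frac{\omega(sD/2)}{4}\wedge\frac B2\sqrt{\frac{mA}{T}}.$$

**Admissibility.** We have $\|\nabla\hat\ell_t(x)-\nabla\hat\ell_t(y)\|\le4(1\wedge\|x-y\|/s)$, so (4) gives the modulus condition. The origin minimizes $h_s$, and the hinge has slope at most $1/\sqrt m$. Hence $v_t\le2\Lambda/(B\sqrt m)$ for every $t$, including $t=1$ and the epoch boundaries. Thus $\sum_tv_t^2\le A$.

From now on, we work with $\hat\ell_t$ on the unit ball.

**The comparator.** The vector
$$u=\rho\sum_{k=1}^K\Big(\sqrt m\,e_{k,0}-\sum_{i=1}^me_{k,i}\Big)$$
has norm one. It satisfies $h(u)=0$ and $\langle e_{k,0},u\rangle/\sqrt m=\rho$. Therefore $\hat\ell_t(u)=0\le\hat\ell_t(x)$ for all $t$ and $x$.

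**A simulated game.** Assign each query to the epoch of the latest decision, and stop the game after epoch $K$. At the start of epoch $k$, declare $e_{k,0}$ and all vectors of earlier groups *revealed*. After the learner chooses its $j$-th query of epoch $k$, reveal $e_{k,j}$ if $j\le m$. Answer the query using $\tilde h$ in place of $h$, where $\tilde h$ is the maximum of $0$ and the pieces of (5) whose vectors have all been revealed.

Let $\mathcal G$ be the following event in this game: every decision or query point $x$ satisfies $|\langle e,x\rangle|\le\tau/8$ for every $e=e_{k,i}$ that is unrevealed when $x$ is chosen.

Until a given $e$ is revealed, the transcript depends only on the learner's seed and the other vectors. Hoeffding's inequality therefore bounds the failure probability for one point and one vector by $2\exp(-b\tau^2/128)$. There are at most $(N+T)K(m+1)$ such pairs, so $\Pr[\mathcal G]\ge1/2$.

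On $\mathcal G$, every simulated answer is correct. To see this, let $x$ be the $j$-th query of epoch $k$, and let $\|y-x\|\le2s$. Then $|\langle e,y\rangle|\le\tau/4$ for each $e$ that was unrevealed when $x$ was chosen. At $y$:

- every piece from a later group is at most $\tau/4+\tau/4-\tau<0$;
- for $j<i\le m$, piece $(k,i)$ minus piece $(k,j)$ is at most $\tau/2-\tau<0$.

Hence $h=\tilde h$ within distance $2s$ of $x$, and their envelope gradients at $x$ agree. The hinge of any queried loss involves only a revealed vector. By induction, the real and simulated games coincide on $\mathcal G$.

**The regret.** At most $N/m\le K/2$ epochs contain $m$ or more queries. In every other epoch $k$, the vector $e_{k,m}$ stays unrevealed. Let $x$ be the decision in a round $t$ of such an epoch, and put $a=\langle e_{k,0},x\rangle/\sqrt m$. On $\mathcal G$,
$$\hat\ell_t(x)\ge\theta_t\big[h_s(x)+\varphi(\rho-a)\big]\ge\theta_t\Big[\Big(a-\frac\tau8-m\tau-s\Big)+\Big(\rho-a-\frac s2\Big)\Big]\ge\frac{\theta_t\rho}{2}.$$
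Every round has nonnegative regret, also outside $\mathcal G$. After rescaling, the expected regret is at least
$$\frac12\cdot\frac K2\cdot\frac B4\cdot\frac\rho2\cdot\frac{\Lambda D}2\asymp\frac{\Lambda DT}{\sqrt N}.$$
Finally, $sD\asymp DT/(BN^{3/2})$ and $B\sqrt{mA/T}\asymp B^{3/2}\sqrt{AN}/T$. By (4), the last display has order $F(B)\wedge\Gamma(B)$. ∎

### A.2 Two Linear Constructions

Let $\xi$ be a uniform random sign. The following losses are nonnegative multiples of $\xi x[1]$, where $x[1]$ is the first coordinate. Against the comparator with $u[1]=-\xi D/2$, every round has nonnegative regret.

**Lemma 2.** *In the setting of Theorem 1, $\mathsf R^\star\gtrsim F(B_0)$.*

*Proof.* If $T<2N$, take $\ell_t(x)=\xi\sqrt A\,x[1]$ for all $t$. The first round has expected regret $D\sqrt A/2$, and $B_0\le2$.

Otherwise, form $2N$ epochs of length $B=\lfloor T/(2N)\rfloor$ and choose one uniformly. Set $\ell_t(x)=\xi\theta_t\sqrt{AB/2}\,x[1]$ in that epoch and $\ell_t=0$ elsewhere. The variation is at most $(B+1)A/(2B)\le A$.

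Fix the learner's seed. When all answers are zero, it queries losses from at most $N$ epochs. With probability at least $1/2$, the chosen epoch is not among them, and the decisions are then independent of $\xi$. The expected regret is at least $\frac12\cdot\frac D2\cdot\frac B4\sqrt{AB/2}\asymp F(B_0)$. ∎

**Lemma 3.** *In the setting of Theorem 1, $\mathsf R^\star\gtrsim F(T)\wedge\sigma DT/N^{1-1/\mathsf p}$.*

*Proof.* Let $\pi=1/(2N)$ and $a=\sqrt{AT}\wedge\sigma\pi^{1-1/\mathsf p}/2$. The losses $\ell_t(x)=\xi a(t/T)x[1]$ have variation $a^2/T\le A$.

Independently for each query, return the gradient divided by $\pi$ with probability $\pi$, and zero otherwise. The noise is centered, and its $\mathsf p$-th moment is at most $2a^{\mathsf p}\pi^{1-\mathsf p}\le\sigma^{\mathsf p}$. With probability at least $1/2$, independently of $\xi$, all $N$ coins select zero. The expected regret is therefore at least $aDT/8$. ∎

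### A.3 Proof of Theorem 1

Let $\Psi_0$ be the infimum in the definition of $\Psi$. By (4), $\Gamma$ is continuous and nonincreasing, and $\Gamma(2B)\ge\Gamma(B)/2$.

- If $F(B_0)\ge\Gamma(B_0)$, then $\Psi_0\le2F(B_0)$ and Lemma 2 applies.
- If $F(T)\le\Gamma(T)$, Lemma 1 with $B=T$ gives $\mathsf R^\star\gtrsim F(T)$.
- Otherwise, $F(B_1)=\Gamma(B_1)$ for some $B_1\in(B_0,T)$. Lemma 1 with $B=\lceil B_1\rceil$ gives $\mathsf R^\star\gtrsim F(B_1)\ge\Psi_0/2$.

In every case, $\mathsf R^\star\gtrsim\Psi_0\wedge F(T)$. Combining this with Lemma 3 proves the theorem. ∎

## Appendix B. Missing Proofs for the Upper Bound

### B.1 The Core Bound

Fix integers $Q\ge1$ and $1\le T'\le T$. Run Algorithm 1 for $S=QT'$ steps, querying $f_n\triangleq\ell_t$ at the steps
$$n\in I_t\triangleq\{(t-1)Q+1,\dots,tQ\}.$$
Write $\nabla_n=\nabla f_n(q_n)$, so that $g_n=\nabla_n+\epsilon_n$. Unless stated otherwise, sums over $n$ run from $1$ to $S$.

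To measure the noise, let $\psi(x)=\eta\|x\|^2\wedge D\|x\|$, and define
$$M_0=0,\qquad M_n=(1-\gamma)M_{n-1}+\epsilon_n,\qquad Z=\sum_n\psi(\epsilon_n)+\gamma\sum_n\psi(M_n)+\psi(M_S).$$

**Proposition 1.** *There is an absolute constant $\kappa\ge4$ with the following property. Suppose $B\ge1$ and*
$$\beta=\frac1{\kappa QB},\qquad\gamma=\frac\beta\kappa,\qquad\frac D\eta\ge\kappa^3\Big[QB^{3/2}\sqrt A+\sqrt S\,\omega\Big(\frac{D}{QB\sqrt S}\Big)\Big].\tag{6}$$

*(a) Put $\chi=\gamma/(\frac{\beta}{1-\beta}-\gamma)$ and $a_n=q_n-z_{n-1}+\chi(y_n-z_{n-1})$. Then $a_n$ is determined before the $n$-th query, and $\|a_n\|\le2D$. On every sample path and for all $u\in\mathcal X$,*
$$\sum_n\langle g_n,q_n-u\rangle\le\frac{3D^2}{2\eta}+\kappa^2Z+\sum_n\langle\epsilon_n,a_n\rangle.$$

*(b) If $T'=T-1$, the decisions $x_1=x_0$ and $x_{t+1}=\frac1Q\sum_{n\in I_t}w_n$ satisfy, for every fixed $u\in\mathcal X$,*
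$$Q\,\mathbb E[\mathsf R_T(u)]\le\frac{3D^2}{2\eta}+\kappa^2\,\mathbb E[Z].$$

We fix $\kappa$ at the end of the proof. Until then, $\kappa\ge4$ is arbitrary, and neither $C$ nor the constants hidden in $\lesssim$ depend on it. Note that $\frac\beta{1-\beta}-\gamma\ge\beta/2$, so $\chi\le2/\kappa$.

For a sequence $p$, write $\Delta p_n=p_n-p_{n-1}$. Let $|p|_2$ be the square root of the sum of $\|p_n\|^2$ over all $0\le n\le S$ at which $p_n$ is defined.

A *future average* is a sequence with an arbitrary, possibly random, endpoint $c_S\in\mathcal X$ and
$$c_{n-1}=(1-\gamma)c_n+\gamma w_n.$$
All of $q_n,w_n,y_n,z_n,c_n$ lie in $\mathcal X$. Define
$$d_n=z_n-y_n,\qquad r_n=w_n-y_n,\qquad e_n=c_n-y_n,\qquad s_n=\Delta z_n+\gamma d_{n-1},$$
$$\mathcal E^2=D^2+|s|_2^2+\gamma|d|_2^2,\qquad\alpha_t=\max_{(t-1)Q\le n\le tQ}\|w_n-c_n\|.$$
The update rules give $d_0=r_0=0$ and
$$\begin{aligned}
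d_n&=(1-2\gamma)d_{n-1}+s_n,\\
r_n&=(1-\beta)(r_{n-1}-\gamma d_{n-1})+\beta d_n,\\
e_{n-1}&=(1-\gamma)e_n+\gamma(r_n+d_{n-1}).
\end{aligned}\tag{7}$$

**Lemma 4.** *For every future average, with $q_0\triangleq x_0$,*
$$|\Delta z|_2\le2\mathcal E,\qquad|d|_2+|r|_2+|e|_2\le\frac{6\mathcal E}{\sqrt\gamma},$$
$$|\Delta w|_2+|\Delta c|_2+|\Delta q|_2\lesssim\frac{\beta\mathcal E}{\sqrt\gamma},\qquad\sum_{t=1}^{T'}\alpha_t^2\lesssim\frac{\mathcal E^2}{Q\gamma}.$$

*Proof.* The first bound follows from $\Delta z_n=s_n-\gamma d_{n-1}$.

By (7), $|r|_2\le(1-\beta)|r|_2+(\beta+\gamma)|d|_2$, so $|r|_2\le2|d|_2$. Convexity of the squared norm gives
$$\|e_{n-1}\|^2\le(1-\gamma)\|e_n\|^2+\gamma\|r_n+d_{n-1}\|^2.$$
Summing yields $\gamma|e|_2^2\le D^2+9\gamma|d|_2^2\le9\mathcal E^2$. This proves the second bound.

The third follows from the first two and the identities
$$\Delta w_n=\frac{\beta}{1-\beta}(d_n-r_n),\qquad\Delta c_n=\gamma(e_n-r_n),\qquad q_n=w_n-\beta\Delta z_n.$$

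For the fourth, put $p=w-c=r-e$. Every $n\in I_t$ satisfies $\alpha_t\le\|p_n\|+\sum_{j\in I_t}\|\Delta p_j\|$. Square, average over $n\in I_t$, and sum over $t$ to obtain
$$\sum_t\alpha_t^2\le\frac2Q|p|_2^2+2Q|\Delta p|_2^2.$$
The claim follows because $Q\beta\le1$. ∎

**Lemma 5.** *For every $u\in\mathcal X$ and every future average,*
$$\sum_n\langle g_n,z_n-u\rangle\le\frac{3D^2-\mathcal E^2}{2\eta},\qquad\sum_n\langle g_n,z_n-c_n\rangle\le\frac{7\mathcal E^2}{\eta}.$$

*Proof.* The optimality condition for the projection is
$$\eta\langle g_n,z_n-x\rangle\le\langle s_n,x-z_n\rangle\qquad(x\in\mathcal X).\tag{8}$$
Let $z_n'=z_{n-1}-\gamma d_{n-1}=z_n-s_n$ and $V_n=\|z_n-u\|^2+\|y_n-u\|^2$. Expanding squares gives
$$2\langle s_n,u-z_n\rangle=\|z'_n-u\|^2-\|z_n-u\|^2-\|s_n\|^2,$$
$$\|z_n'-u\|^2+\|y_n-u\|^2=V_{n-1}-2\gamma(1-\gamma)\|d_{n-1}\|^2.$$
Hence
$$2\eta\langle g_n,z_n-u\rangle\le V_{n-1}-V_n-\|s_n\|^2-\gamma\|d_{n-1}\|^2.$$
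Sum over $n$, and use $V_0\le2D^2$ and $V_S\ge\|d_S\|^2/2\ge\gamma\|d_S\|^2$. This proves the first claim.

For the second, (8) gives $\eta\sum_n\langle g_n,z_n-c_n\rangle\le\sum_n\langle s_n,e_n-d_n\rangle$. By (7) and Cauchy–Schwarz, $\sum_n\langle s_n,d_n\rangle\ge0$. Summation by parts, (7) and Lemma 4 give
$$\sum_n\langle s_n,e_n\rangle=\langle d_S,e_S\rangle+\gamma\sum_n\langle d_{n-1},e_n+r_n+d_{n-1}\rangle\le7\mathcal E^2.\qquad∎$$

We will bound every remaining error by a constant multiple of
$$\Theta\triangleq\frac{\mathcal E^2}{\kappa\eta}+\kappa Z.$$
Let $\delta_n=\beta\|\Delta z_n\|\,\omega(\beta\|\Delta z_n\|)$, and set $\nabla_0=g_0=\epsilon_0=s_0=0$.

**Lemma 6.** *Under (6), for every future average, each of the following is at most $C\Theta$:*

1. $\sum_n(\|\epsilon_n\|+\|\epsilon_{n-1}\|)\|\Delta z_n\|$ *and* $\big|\sum_n\langle\epsilon_n,e_n\rangle\big|$;
2. $\beta^{-1}\sum_n\delta_n$;
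3. $\beta^{-1}\sqrt A\,\big(\sum_t\alpha_t^2\big)^{1/2}$;
4. $\sum_n\langle\nabla_n,q_n-w_n\rangle$.

*Proof.* *Item 1.* If $\|y\|\le D$, then AM–GM and the trivial bound $\|x\|\|y\|\le D\|x\|$ give
$$\|x\|\|y\|\le\frac{\|y\|^2}{\kappa\eta}+\kappa\psi(x).\tag{9}$$
This and Lemma 4 bound the first sum. For the second, substitute $\epsilon_n=M_n-(1-\gamma)M_{n-1}$ and use (7):
$$\sum_n\langle\epsilon_n,e_n\rangle=\langle M_S,e_S\rangle+\gamma\sum_n\langle M_{n-1},r_n+d_{n-1}\rangle.$$
Apply (9) with $y=e_S$, $r_n$ and $d_{n-1}$, and then use Lemma 4.

*Item 2.* Put $\tau=D/(QB\sqrt S)$ and $\Lambda=\omega(\tau)$. Then $\omega(r)\le\Lambda(1+r/\tau)$ and $\beta/\tau\le\sqrt S/D$. Since $\mathcal E\ge D$,
$$\frac1\beta\sum_n\delta_n\le\Lambda\Big(\sqrt S\,|\Delta z|_2+\frac\beta\tau|\Delta z|_2^2\Big)\lesssim\frac{\Lambda\sqrt S\,\mathcal E^2}{D}\le\Theta.$$

*Item 3.* By Lemma 4, this quantity is at most a constant times
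$$\frac{\sqrt A\,\mathcal E}{\beta\sqrt{Q\gamma}}=\kappa^2QB^{3/2}\sqrt A\,\mathcal E\le\frac{D\mathcal E}{\kappa\eta}\le\Theta.$$

*Item 4.* The sum equals $-\beta\sum_n\langle g_{n-1}-\epsilon_{n-1}+\Delta\nabla_n,\Delta z_n\rangle$. By (8),
$$-\beta\sum_n\langle g_{n-1},\Delta z_n\rangle\le\frac\beta\eta\sum_n\langle s_{n-1},\Delta z_n\rangle\le\frac{2\beta\mathcal E^2}{\eta}\le2\Theta.$$
Item 1 covers the terms with $\epsilon_{n-1}$. For the remaining terms, Assumption 1 gives
$$|\Delta\nabla|_2\le\sqrt A+\Lambda\sqrt S+\Lambda|\Delta q|_2/\tau.$$
Using Lemma 4, $\beta\le\sqrt\gamma$ and $\beta/\tau\le\sqrt S/D$, we conclude that
$$\beta\,|\Delta\nabla|_2\,|\Delta z|_2\lesssim(\sqrt A+\Lambda\sqrt S)\frac{\mathcal E^2}{D}\le\Theta.\qquad∎$$

### B.2 Proof of Proposition 1

**Step 1: two consequences of convexity.** We have
$$f_n(w_n)-f_n(q_n)\le\langle\nabla f_n(w_n),w_n-q_n\rangle\le\langle\nabla_n,w_n-q_n\rangle+\delta_n.$$
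Adding the subgradient inequality at $q_n$ gives
$$f_n(w_n)-f_n(x)\le\langle\nabla_n,w_n-x\rangle+\delta_n\qquad(x\in\mathcal X).\tag{10}$$
For a future average, put $\phi_n=f_n(w_n)-f_n(c_n)$ and $\phi_0=0$. The definition of $c_{n-1}$ gives
$$f_n(c_{n-1})-f_n(c_n)\le\gamma\phi_n.\tag{11}$$

**Step 2: regret against a future average.** Define
$$L=\sum_n\langle\nabla_n,w_n-z_n\rangle,\qquad Y=\sum_n\langle\epsilon_n,y_n-z_{n-1}\rangle.$$
The vector $y_n-z_{n-1}$ is bounded and determined before step $n$, so $\mathbb E[Y]=0$. Since $c_n-z_n=e_n+(y_n-z_{n-1})-\Delta z_n$, Lemmas 5 and 6 give
$$\sum_n\langle\nabla_n,z_n-c_n\rangle=\sum_n\langle g_n,z_n-c_n\rangle+\sum_n\langle\epsilon_n,c_n-z_n\rangle\le C\kappa\Theta+Y.$$
Together with (10) and item 2 of Lemma 6, this shows that every future average satisfies
$$\sum_n\phi_n\le L+C\kappa\Theta+Y.\tag{12}$$

**Step 3: the lag $L$.** Choose $c_S=w_S$, so that $\phi_S=0$. If $n$ is the first element of $I_t$, then
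$$f_n(w_{n-1})-f_n(c_{n-1})\le\phi_{n-1}+v_t\alpha_t.$$
For $t\ge2$ this holds because $\ell_t-\ell_{t-1}$ is $v_t$-Lipschitz. For $t=1$ it follows from the subgradient inequality at $w_0=x_0$. For all other $n$, the left side equals $\phi_{n-1}$.

Add (11), subtract $\phi_n$, and sum over $n$:
$$\sum_n\big(f_n(w_{n-1})-f_n(w_n)\big)\le\gamma\sum_n\phi_n+\sum_{t=1}^{T'}v_t\alpha_t.$$
Now $w_{n-1}-w_n=\frac\beta{1-\beta}(w_n-z_n)$. Applying (10) with $x=w_{n-1}$, and then (12), gives
$$\frac\beta{1-\beta}L\le\gamma(L+C\kappa\Theta+Y)+\sum_{t=1}^{T'}v_t\alpha_t+\sum_n\delta_n.$$
Move $\gamma L$ to the left. Since $\frac\beta{1-\beta}-\gamma\ge\beta/2$ and $\gamma\kappa=\beta$, items 2 and 3 of Lemma 6 yield
$$L\le C\Theta+\chi Y.\tag{13}$$
Next, write
$$\langle\nabla_n,z_n-u\rangle=\langle g_n,z_n-u\rangle-\langle\epsilon_n,\Delta z_n\rangle+\langle\epsilon_n,u-z_{n-1}\rangle.$$
Combining (13) with Lemmas 5 and 6, we obtain
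$$\sum_n\langle\nabla_n,w_n-u\rangle\le\frac{3D^2-\mathcal E^2}{2\eta}+C\Theta+\chi Y+\sum_n\langle\epsilon_n,u-z_{n-1}\rangle.\tag{14}$$

**Step 4: the query points.** Add $\sum_n\langle\nabla_n,q_n-w_n\rangle+\sum_n\langle\epsilon_n,q_n-u\rangle$ to both sides of (14). Item 4 of Lemma 6 gives
$$\sum_n\langle g_n,q_n-u\rangle\le\frac{3D^2-\mathcal E^2}{2\eta}+C\Theta+\sum_n\langle\epsilon_n,a_n\rangle.\tag{15}$$

**Step 5: the delayed decisions.** Let $T'=T-1$. We now use the future average with $c_S=u$, and let $\phi_n,\alpha_t$ refer to it. The quantities $L,Y,\Theta$ do not depend on this choice.

For $n\in I_t$, we have $\|w_n-c_{tQ}\|\le\alpha_t+Q\gamma\alpha_t\le2\alpha_t$. Jensen's inequality therefore gives, for $1\le t\le T-1$,
$$\ell_{t+1}(x_{t+1})\le\frac1Q\sum_{n\in I_t}\ell_t(w_n)+(\ell_{t+1}-\ell_t)(c_{tQ})+2v_{t+1}\alpha_t.$$
Also $\ell_1(x_1)\le\ell_1(c_0)+v_1\alpha_1$. By rearranging and using (11),
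$$\ell_1(c_0)+\sum_{t=1}^{T-1}(\ell_{t+1}-\ell_t)(c_{tQ})=\ell_T(u)+\sum_n\big(f_n(c_{n-1})-f_n(c_n)\big)\le\ell_T(u)+\gamma\sum_n\phi_n.$$
Consequently,
$$Q\,\mathsf R_T(u)\le\sum_n\big(f_n(w_n)-f_n(u)\big)+Q\gamma\sum_n\phi_n+3Q\sqrt A\Big(\sum_t\alpha_t^2\Big)^{1/2}.$$

Bound the first term by (10) and (14). Bound the second by (12), (13) and $Q\gamma\le\kappa^{-2}$. Bound the third by Lemma 6 and $Q\le1/\beta$. The result is
$$Q\,\mathsf R_T(u)\le\frac{3D^2-\mathcal E^2}{2\eta}+C\Theta+\big(\chi+Q\gamma(1+\chi)\big)Y+\sum_n\langle\epsilon_n,u-z_{n-1}\rangle.\tag{16}$$
The last two terms have mean zero.

**Step 6: the choice of $\kappa$.** Fix $\kappa\ge4$ to be at least twice the constants $C$ in (15) and (16). Then $C\Theta\le\mathcal E^2/(2\eta)+\kappa^2Z$, which proves both parts. ∎

### B.3 Proof of Theorem 2

**The noise term.** Bounding a minimum by a weighted geometric mean gives
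$$\psi(x)\le\eta^{\mathsf p-1}D^{2-\mathsf p}\|x\|^{\mathsf p}.\tag{17}$$
We also use the following standard inequality for $\mathsf p\in(1,2]$ (see [18, Eq. (3)]), whose middle term is read as zero when $x=0$:
$$\|x+y\|^{\mathsf p}\le\|x\|^{\mathsf p}+\mathsf p\|x\|^{\mathsf p-2}\langle x,y\rangle+2^{2-\mathsf p}\|y\|^{\mathsf p}.$$
For martingale differences $\epsilon_n$, induction then gives
$$\mathbb E\|M_n\|^{\mathsf p}\le2\sum_{j\le n}(1-\gamma)^{n-j}\,\mathbb E\|\epsilon_j\|^{\mathsf p}.\tag{18}$$
Hence, uniformly in $\gamma$,
$$\mathbb E[Z]\le5\eta^{\mathsf p-1}D^{2-\mathsf p}\sum_n\mathbb E\|\epsilon_n\|^{\mathsf p}.\tag{19}$$
We set $D/\eta$ equal to its lower bound in (6) plus $\sigma S^{1/\mathsf p}$. For the oracle noise, (19) is then at most $5D^2/\eta$.

**The trivial bound.** Since $\|\nabla\ell_t(x_0)\|\le\sqrt{tA}$, playing $x_0$ in the first $j$ rounds costs at most $D\sqrt A\,j^{3/2}$. This gives $\mathsf R^\star\le F(T)$ and settles $T=1$. It remains to show, for $T\ge2$ and every $B\ge B_0$, that
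$$\mathsf R^\star\lesssim F(B)+\Gamma(B)+\sigma DT/N^{1-1/\mathsf p}.\tag{20}$$

**The case $N>T$.** Take $Q=\lfloor N/T\rfloor$ and $S=Q(T-1)$. Then $Q\asymp N/T$ and $N/4\le S\le N$. Proposition 1(b) gives
$$\mathbb E[\mathsf R_T(u)]\lesssim D\sqrt A\,B^{3/2}+\frac{D\sqrt S}{Q}\,\omega\Big(\frac D{QB\sqrt S}\Big)+\frac{\sigma DS^{1/\mathsf p}}{Q}.$$
By (4), this implies (20).

**The case $N\le T$.** Let $m=\lceil T/N\rceil$ and $S=\lfloor T/m\rfloor$, so that $N/4\le S\le N$. Play $x_0$ in the first $T-mS<m$ rounds, at a cost of at most $F(m)\lesssim F(B)$. Split the other rounds into $S$ blocks of length $m$. Throughout block $n$, play $q_n$, and query the current loss at $q_n$ in one uniformly random round of the block.

Let $\bar\ell_n$ be the average loss in block $n$, with the averaged subgradient selection. It has modulus $\omega$. For $n\ge2$, the difference $\nabla\bar\ell_n-\nabla\bar\ell_{n-1}$ is bounded by the sum of $v_t$ over the two blocks. Also $\|\nabla\bar\ell_1(x_0)\|^2\le2mA$. By Cauchy–Schwarz, the averaged losses have variation at most $6mA$.

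The error $g_n-\nabla\bar\ell_n(q_n)$ is a sum of two martingale differences: the oracle noise $\epsilon'_n$ and the sampling error $\epsilon''_n$. The latter is bounded by the sum of $v_t$ over block $n$, so $\sum_n\|\epsilon_n''\|^2\le mA$.

Tune the algorithm for the averaged losses, using $Q=1$, variation $6mA$, and $B'=1\vee B/m\asymp B/m$ in place of $B$. Note that $\psi(x+y)\le4\psi(x)+4\psi(y)$. Apply (19) to $\epsilon'$ with exponent $\mathsf p$ and to $\epsilon''$ with exponent $2$. This gives
$$\mathbb E[Z]\lesssim D^2/\eta+\eta mA\lesssim D^2/\eta.$$
By convexity and Proposition 1(a), the expected regret over the blocks is at most
$$m\,\mathbb E\sum_n\langle g_n,q_n-u\rangle\lesssim mD\Big[(B')^{3/2}\sqrt{mA}+\sqrt S\,\omega\Big(\frac{D}{B'\sqrt S}\Big)+\sigma S^{1/\mathsf p}\Big].$$
Since $m\asymp T/N$ and $S\asymp N$, this is (20). ∎

## Appendix C. Missing Proof for Unknown Parameters

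We prove Theorem 3.

**The learner.** Let $\mathcal B=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. Play $x_0$ until the first nonzero $g_t$ is observed, and set the *level* to $R=D\|g_t\|$. Then proceed in phases.

A phase at level $R$ goes through the values $B\in\mathcal B$ in turn. For each value, it starts a fresh run of Algorithm 1 from $x_0$, with $\eta=D^2/R$, $\beta=1/(\kappa B)$ and $\gamma=\beta/\kappa$, and plays the query points. A run stops as soon as its observed regret
$$\max_{u\in\mathcal X}\sum_{t\text{ in the run}}\langle g_t,x_t-u\rangle$$
exceeds $3R$. The phase ends when all its runs have stopped, or immediately when $D\|g_t\|>R$. If it ends in round $t$, the next level is $2R\vee D\|g_t\|$.

**Cost in terms of the last level.** Before its final round, a run has observed regret at most $3R$. Its final round adds at most $R$, unless $D\|g_t\|>R$, in which case it adds at most the next level. The rounds before the first phase cost at most the first level. Since the levels at least double,
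$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\lesssim|\mathcal B|\,R_{\rm last},\tag{21}$$
where $R_{\rm last}$ is the last level set, or zero if none is set.

**A level that is large enough.** Fix $B\in\mathcal B$ and its weight $\gamma$. Over the whole game, define $\bar M_0=0$ and $\bar M_t=(1-\gamma)\bar M_{t-1}+\epsilon_t$. Let $a_t$ be the vector from Proposition 1(a) for the run active in round $t$, with $a_t=0$ before the first phase. This sequence is predictable and bounded by $2D$. Put
$$W=\Big(\sum_{t=1}^T\|\epsilon_t\|^{\mathsf p}+\gamma\sum_{t=1}^T\|\bar M_t\|^{\mathsf p}\Big)^{1/\mathsf p}+3\max_t\|\bar M_t\|,\qquad U=\max_t\Big|\sum_{j\le t}\langle\epsilon_j,a_j\rangle\Big|,$$
$$\bar R=\kappa^3D\Big[B^{3/2}\sqrt{A+G_0^2}+\sqrt T\,\omega\Big(\frac D{B\sqrt T}\Big)\Big]+\kappa^2DW+4U+D\max_t\|g_t\|.$$

Consider any prefix of a run that uses this $B$, has level $R\ge\bar R$, and starts after round $t_0$. Its losses have variation at most $A+G_0^2$. The map $S\mapsto\sqrt S\,\omega(D/(B\sqrt S))$ is nondecreasing, so (6) holds.

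The filtered noise of this run is $M_n=\bar M_{t_0+n}-(1-\gamma)^n\bar M_{t_0}$. By (17) and Minkowski's inequality,
$$Z\le\eta^{\mathsf p-1}D^{2-\mathsf p}W^{\mathsf p}=R\,(DW/R)^{\mathsf p}\le R/\kappa^2.$$
Proposition 1(a) holds on every sample path, so the observed regret of the prefix is at most $\frac32R+R+2U\le3R$. Thus the run never stops, and a phase with $R\ge\bar R$ never ends. It follows that $R_{\rm last}\le2\bar R$.

**Expectations.** Davis's inequality for martingale differences $\zeta_t$ in a Hilbert space [19] states that
$$\mathbb E\max_t\Big\|\sum_{j\le t}\zeta_j\Big\|\lesssim\mathbb E\Big(\sum_t\|\zeta_t\|^2\Big)^{1/2}.$$
The right side is at most $(\sum_t\mathbb E\|\zeta_t\|^{\mathsf p})^{1/\mathsf p}$. Hence $\mathbb E[U]\lesssim\sigma DT^{1/\mathsf p}$.

Summation by parts gives $\max_t\|\bar M_t\|\le2\max_t\|\sum_{j\le t}\epsilon_j\|$. Together with Davis's inequality and (18), this yields $\mathbb E[W]\lesssim\sigma T^{1/\mathsf p}$. Moreover, $\mathbb E\max_t\|g_t\|\le G_0+\sigma T^{1/\mathsf p}$.

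Taking expectations in (21) and using convexity proves the claimed bound for each $B\in\mathcal B$. Rounding up extends it to all $B\in[1,T]$. For $B>T$, it follows from $\mathsf R_T(u)\le G_0DT$. ∎
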